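# The MoSSaRT guarantee revisited: A short proof and its exact range of validity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Representative selection; Random Fourier features; Reproducing kernel Hilbert spaces; Exact penalty

**Abstract.** The main theorem of Sedghi, Georgiopoulos and Atia on the MoSSaRT method bounds the gap between the optimal values of two selection programs, one built on random features and one on kernel features. We prove the printed inequality in a few lines, with explicit constants and no concentration argument. When there are fewer features than samples, the constants depend only on the regularization weight. The theorem can also be read as asserting constants that are uniform in both the number of features and the accuracy. This stronger reading is false in general, and we prove it in exactly the cases where it holds. Finally, we give two modified programs for which the uniform bound holds on every dataset.

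## 1. Introduction

Representative selection summarizes a dataset by a few of its own members. For data on non-linear manifolds with sparse corruptions, the MoSSaRT method [1] maps the $n$ samples to $r$ random Fourier features. It then solves a row-sparse self-representation program with an $\ell_1$ loss. The random features stand in for those of a Reproducing Kernel Hilbert Space (RKHS), so one wants to know what the substitution costs.

Let $V_r$ and $V_{\mathcal H}$ be the optimal values for the random and the RKHS features. The main result of [1], its Theorem 1, states that for positive constants $c_1,c_2,\tau$,

$$
\mathbb P\{|V_r-V_{\mathcal H}|<\varepsilon(\tau)\}\ \ge\ p(r,\tau), \tag{1}
$$

where

$$
\varepsilon(\tau)\triangleq c_1(n\tau+c_2n^2\tau^2),\qquad p(r,\tau)\triangleq 1-2e^{-r\tau^2/32}.
$$

Two issues motivate this paper. The first is that the published argument has many stages: three probabilistic lemmas, a trace perturbation estimate, bounds on the minimizers, a truncation of sequences and a comparison of norms. The second is that the statement does not say what the constants may depend on. In the argument they come from the minimizers and an optimal residual, so they depend on the instance. Convergence of $V_r$ to $V_{\mathcal H}$, which [1] also announces, requires control of this dependence.

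### 1.1. Summary of contributions

First, we prove (1) for every kernel, dataset, basis and feature dimension allowed in [1], for all $\tau>0$ at once (Theorem 1). With regularization weight $\lambda$, one may take $c_1=\lambda$ and $c_2=\max\{1,r/(16n)\}$. In the regime $r\ll n$ of [1, Section 2.1], this gives $c_1=\lambda$ and $c_2=1$. The proof only evaluates the objectives at the identity matrix.

Second, we determine when the constants can be independent of both $r$ and $\tau$. With exponentially high probability, $V_r$ equals the least cost $V_0$ of an exact reconstruction (Theorem 2). Uniform constants exist if and only if $V_{\mathcal H}=V_0$ (Corollary 1). This equality can fail for two points under the Gaussian kernel, so the uniform reading and the convergence claim are both false in general.

Third, we recover the uniform bound on every dataset after changing the loss (Theorem 3). One version uses the squared Euclidean loss, to which the trace computation in [1, Eq. (10)] refers. The other keeps the $\ell_1$ loss, rescales it, and identifies its limit.

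### 1.2. Related work

The relevant work falls into three classes: self-representation, kernel approximation and optimization theory.

Row-sparse self-representation was used for selection by Elhamifar et al. [2], and Rahmani and Atia [3] treated sparse corruptions in the linear setting. Haeffele et al. [4] exhibited degenerate optima in self-expressive models with learned features. We know of no argument for (1) other than that of [1], and of no earlier correction to it.

Random Fourier features, and their analysis through Hoeffding's inequality, are due to Rahimi and Recht [5]. Cortes et al. [6] and Sutherland and Schneider [7] transferred kernel errors to learning problems, and Avron et al. [8] worked with relative errors of quadratic forms. Lemma 2, Theorem 3(a) and Remark 3 are elementary instances of these methods. Theorem 3(a) starts from the same trace identity as [1].

From optimization we borrow two ideas. Theorem 2 is an exact penalty argument in the tradition of Eremin and Zangwill; see Burke [9]. Theorem 3(b) controls a sample average approximation through first-order information at a single minimizer, as in Guigues et al. [10].

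**Notation.** For a matrix $A$, we write $a_t$ for its $t$th column, $a^s$ for its $s$th row, and $\|A\|_{\max}$ for its largest entry in absolute value. Also, $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The $n\times n$ identity is $I$, with columns $e_t$. For a fixed $l\in\{1,2\}$, the regularizer is the norm $R(A)=\sum_s\|a^s\|_l$. It satisfies $R(I)=n$ and

$$
\sum_s\|a^s\|_2\le R(A)\le\sum_t\|a_t\|_1. \tag{2}
$$

## 2. Problem formulation

In this section we define the two programs of [1].

**Data Model 1.** The points $x_1,\dots,x_n\in\mathbb R^m$ are arbitrary, and $\lambda>0$. The kernel is

$$
k(x,y)=\int\cos(\zeta^T(x-y))\,d\mu(\zeta)
$$

for a probability measure $\mu$. By Bochner's theorem, this covers every continuous, real, stationary positive-definite kernel with $k(x,x)=1$. The kernel matrix of the data is $K$.

Draw $\zeta\sim\mu$ and, independently, $\beta\sim U[0,\pi]$. Define $g\in\mathbb R^n$ by $g(t)=\sqrt2\sin(\zeta^Tx_t+\beta)$. Then

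$$
g(s)g(t)=\cos(\zeta^T(x_s-x_t))-\cos(\zeta^T(x_s+x_t)+2\beta).
$$

The last term averages to zero over $\beta$, so $\mathbb E[gg^T]=K$. The random feature matrix $\Phi\in\mathbb R^{r\times n}$ has rows $g_j^T/\sqrt r$, where $g_1,\dots,g_r$ are independent copies of $g$. We put $\hat K=\Phi^T\Phi$.

Next, fix any orthonormal basis of the RKHS $\mathcal H$ of $k$. Let the $t$th column of $\Psi$ be the finite or infinite coordinate sequence of $k(x_t,\cdot)$, so that $\Psi^T\Psi=K$. For a feature matrix $F$ and $\Theta\in\mathbb R^{n\times n}$, set

$$
f(F,\Theta)=\sum_{t=1}^n\|F(e_t-\theta_t)\|_1+\lambda R(\Theta). \tag{3}
$$

The values in (1) are $V_r=\min_\Theta f(\Phi,\Theta)$ and $V_{\mathcal H}=\min_\Theta f(\Psi,\Theta)$.

**Remark 1.** In [1, Eq. (3)], $\theta_t$ is printed as multiplying a single feature vector. We multiply it by the feature matrix, as the algorithm and the proof in [1] do. The function $f(\Psi,\cdot)$ may take the value $+\infty$. It is lower semicontinuous, being a supremum of continuous partial sums.

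## 3. Theoretical analysis

We first prove the printed statement, using only Lemma 1. We then decide the uniform reading and treat the modified programs.

**Lemma 1.** *Let $D:\mathbb R^{n\times n}\to[0,\infty]$ be lower semicontinuous with $D(I)=0$. Then the minimum of $D+\lambda R$ lies in $[0,\lambda n]$ and is attained in $\mathcal C\triangleq\{\Theta:R(\Theta)\le n\}$.*

**Proof.** The objective is non-negative, equals $\lambda n$ at $I$, and exceeds $\lambda n$ outside the compact set $\mathcal C$. □

**Theorem 1.** *Inequality (1) holds for every $\tau>0$ whenever $c_1,c_2>0$ satisfy*

$$
\varepsilon(4/\sqrt r)\ge\lambda n. \tag{4}
$$

*In particular, it holds with $c_1=\lambda$ and $c_2=\max\{1,r/(16n)\}$.*

**Proof.** By Lemma 1, $|V_r-V_{\mathcal H}|\le\lambda n$ for every draw of the features. If $\tau>4/\sqrt r$, then $\varepsilon(\tau)>\lambda n$, so the event in (1) is certain. If $\tau\le4/\sqrt r$, then $p(r,\tau)\le1-2e^{-1/2}<0$. The stated constants satisfy (4) because $\varepsilon(4/\sqrt r)\ge16c_1c_2n^2/r$. □

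**Remark 2.** If instead $\tau$ is fixed and the constants must serve all $r$, then $c_1=\lambda/\tau$ makes the event certain. Under either order of quantifiers, (1) follows from the range of the two values alone and does not imply convergence. This weakness belongs to the statement: Section 4.2 shows that $\lambda n$ in (4) cannot be replaced by $\kappa\lambda n$ for any $\kappa<1/4$.

To study constants that are uniform in both parameters, we need one probabilistic estimate. Hoeffding's inequality [11] says that an average of $r$ independent variables with values in $[-2,2]$ deviates from its mean by at least $u>0$ with probability at most $2e^{-ru^2/8}$. Put $L\triangleq\sqrt{1+2\log_2n}$.

**Lemma 2.** *Let $\hat M$ be the average of $r$ i.i.d. random $n\times n$ matrices with entries in $[-2,2]$ and mean $M$. Then, for every $\tau>0$,*

$$
\mathbb P\{\|\hat M-M\|_{\max}<L\tau/2\}\ge p(r,\tau).
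$$

**Proof.** Let $q=e^{-r\tau^2/32}$. We may assume $q<1/2$, since otherwise $p(r,\tau)\le0$. By Hoeffding's inequality and a union bound, the failure probability is at most $2n^2q^{L^2}=2q\cdot n^2q^{2\log_2n}\le2q$. □

The entries of $\Phi$ are of order $r^{-1/2}$. A residual of fixed Euclidean length therefore has $\ell_1$ norm of order $\sqrt r$, which eventually forces exact reconstruction. To make this precise, define

$$
V_0\triangleq\min\{\lambda R(\Theta):K\Theta=K\},
$$

$$
\gamma\triangleq\min\{b^TKb:\ b\in\operatorname{range}K,\ \|b\|_1=1\},\qquad \tau_0\triangleq\frac{\gamma}{\max\{L,\lambda\}}.
$$

Here $\gamma>0$, because $K$ is positive definite on its range. Since $K\Theta=K$ is equivalent to $\Psi\Theta=\Psi$, we have $V_{\mathcal H}\le V_0$.

**Theorem 2.** *For every $r$, we have $\mathbb P\{V_r=V_0\}\ge p(r,\tau_0)$.*

**Proof.** We may assume $r\tau_0^2>16$, since otherwise the bound is negative. Then $\gamma\sqrt{r/8}\ge\lambda$.

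For $a\in\ker K$ we have $\mathbb E\|\Phi a\|_2^2=a^TKa=0$. Applying this to a basis of $\ker K$ shows that, almost surely, $\Phi$ vanishes on $\ker K$. By Lemma 2, with probability at least $p(r,\tau_0)$ we also have $\|\hat K-K\|_{\max}\le\gamma/2$. Fix a draw with both properties. The first gives $V_r\le V_0$.

For $b\in\operatorname{range}K$, the second gives

$$
\frac\gamma2\|b\|_1^2\le b^T\hat Kb\le\|\Phi b\|_\infty\|\Phi b\|_1\le\sqrt{2/r}\,\|b\|_1\|\Phi b\|_1,
$$

and hence $\|\Phi b\|_1\ge\lambda\|b\|_1$.

Given any $\Theta$, obtain $B$ by projecting the columns of $I-\Theta$ orthogonally onto $\operatorname{range}K$. Then $K(\Theta+B)=K$ and $\Phi B=\Phi(I-\Theta)$. By the triangle inequality and (2),

$$
V_0\le\lambda R(\Theta+B)\le\lambda R(\Theta)+\lambda\sum_t\|b_t\|_1\le\lambda R(\Theta)+\sum_t\|\Phi b_t\|_1=f(\Phi,\Theta).
$$

Thus $V_0\le V_r$. □

**Corollary 1.** *Constants independent of $r$ and $\tau$ for which (1) always holds exist if and only if $V_{\mathcal H}=V_0$. More precisely:*

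*(a) If $V_{\mathcal H}=V_0$, then (1) holds for all $r$ and $\tau$ with $c_1=\lambda/\tau_0$ and any $c_2>0$.*

*(b) If $r\ge64/\tau_0^2$ and (1) holds for all $\tau$, then $\varepsilon(4/\sqrt r)>(V_0-V_{\mathcal H})/4$.*

**Proof.** (a) For $\tau\le\tau_0$, use Theorem 2 and $p(r,\tau)\le p(r,\tau_0)$. For $\tau>\tau_0$, we have $\varepsilon(\tau)>\lambda n$, so the event is certain.

(b) Take $\tau=8/\sqrt r\le\tau_0$. The event in (1) and the event $V_r=V_0$ each have probability at least $1-2e^{-2}>1/2$, so they intersect. Hence $V_0-V_{\mathcal H}<\varepsilon(8/\sqrt r)\le4\varepsilon(4/\sqrt r)$.

For fixed constants, $\varepsilon(4/\sqrt r)\to0$ as $r\to\infty$, so (b) forces $V_{\mathcal H}=V_0$. □

If $K$ is invertible, then $K\Theta=K$ forces $\Theta=I$, and $V_0=\lambda n$. In that case the uniform reading holds exactly when keeping every sample is optimal for the RKHS program.

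We now turn to programs whose values converge to their population counterparts on every dataset. Write $A=I-\Theta$ and define

$$
W_r=\min_\Theta\big\{\langle\hat K,AA^T\rangle+\lambda R(\Theta)\big\},\qquad W=\min_\Theta\big\{\langle K,AA^T\rangle+\lambda R(\Theta)\big\},
$$

$$
U_r=\min_\Theta\Big\{\frac1r\sum_{j=1}^r\|A^Tg_j\|_1+\lambda R(\Theta)\Big\},\qquad U=\min_\Theta\big\{\mathbb E\|A^Tg\|_1+\lambda R(\Theta)\big\}.
$$

The first pair replaces $\|\cdot\|_1$ in (3) by $\|\cdot\|_2^2$. The program for $U_r$ is the MoSSaRT program with its loss divided by $\sqrt r$. Neither $W$ nor $U$ depends on a basis of $\mathcal H$.

**Theorem 3.** *For all $r$ and $\tau>0$, each of the following holds with probability at least $p(r,\tau)$:*

$$
\text{(a)}\quad|W_r-W|<2Ln^2\tau,\qquad\qquad\text{(b)}\quad|U_r-U|<Ln^{3/2}\tau.
$$

*Thus both pairs satisfy the analogue of (1), with $c_1$ depending only on $n$ and with any $c_2>0$.*

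**Proof.** By Lemma 1, all four minima may be taken over $\mathcal C$. On $\mathcal C$, (2) gives $\sum_s\|a^s\|_2\le R(A)\le2n$, and so $\sum_{s,t}|a_{st}|\le2n^{3/2}$.

(a) By the Cauchy–Schwarz inequality, on $\mathcal C$ the two objectives differ by at most

$$
\|\hat K-K\|_{\max}\sum_{s,t}\|a^s\|_2\|a^t\|_2\le4n^2\|\hat K-K\|_{\max}.
$$

The same bound holds for their minima, and Lemma 2 applies.

(b) Let $\mathcal M$ be the set of matrices $\mathbb E[g\,\sigma(g)^T]$, where $\sigma$ ranges over measurable maps into $[-1,1]^n$. These maps form a closed, bounded, convex subset of $L^2$, which is weakly compact. Its continuous linear image $\mathcal M$ is therefore compact and convex. Moreover, $\mathbb E\|A^Tg\|_1=\max_{M\in\mathcal M}\langle M,A\rangle$.

Put $J(\Theta,M)=\langle M,I-\Theta\rangle+\lambda R(\Theta)$. By the minimax theorem [12], a continuous convex–concave function on a product of compact convex sets has a saddle point. Let $(\Theta_0,M_0)$ be one for $J$ on $\mathcal C\times\mathcal M$, so that

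$$
\min_{\Theta\in\mathcal C}J(\Theta,M_0)=U=J(\Theta_0,M_0). \tag{5}
$$

Write $M_0=\mathbb E[g\,\sigma(g)^T]$ and $\hat M=\frac1r\sum_jg_j\sigma(g_j)^T$. For every $A$ we have $g^TA\,\sigma(g)\le\|A^Tg\|_1$. At $A=I-\Theta_0$ the two sides have the same expectation, so they agree almost surely. Hence, almost surely,

$$
\min_{\Theta\in\mathcal C}J(\Theta,\hat M)\le U_r\le J(\Theta_0,\hat M). \tag{6}
$$

On $\mathcal C$, replacing $M_0$ by $\hat M$ changes $J$ by at most $2n^{3/2}\|\hat M-M_0\|_{\max}$. By (5) and (6), this also bounds $|U_r-U|$, and Lemma 2 completes the proof. □

**Remark 3.** The notation paragraph of [1] defines the Frobenius norm as the sum of the Euclidean column norms. That loss also admits a uniform bound. Suppose that $\Phi$ vanishes on $\ker K$ and $\|\hat K-K\|_{\max}<L\tau/2$, and put $\eta=L\tau/(2\gamma)$. For any $a$, with projection $b$ onto $\operatorname{range}K$,

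$$
\big|\|\Phi a\|_2^2-\|\Psi a\|_2^2\big|=|b^T(\hat K-K)b|\le\eta\gamma\|b\|_1^2\le\eta\|\Psi a\|_2^2.
$$

It follows that $\big|\|\Phi a\|_2-\|\Psi a\|_2\big|\le\eta\|\Psi a\|_2$. The random objective therefore lies between $1-\eta$ and $1+\eta$ times the RKHS objective. By Lemmas 1 and 2, their minima differ by at most $\eta\lambda n$ with probability at least $p(r,\tau)$.

## 4. Examples

In this section we give instances with $V_{\mathcal H}<V_0$. In each, $K$ is invertible, so $V_0=\lambda n$. We write $\Theta_1$ for the $2\times2$ matrix with rows $(1,1)$ and $(0,0)$, which represents two samples by the first one.

### 4.1. Failure in every basis

Let $k(x,y)=\cos(x-y)$, $x_1=0$ and $x_2=d\in(0,\pi)$, with $l=2$. The space $\mathcal H$ is two-dimensional, and the two features are at distance $\sqrt{2-2\cos d}\le d$. In every orthonormal basis, therefore,

$$
V_{\mathcal H}\le f(\Psi,\Theta_1)\le\sqrt2\,(d+\lambda).
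$$

This is less than $V_0=2\lambda$ once $d<(\sqrt2-1)\lambda$. So for every $\lambda$ there are data on which the uniform reading fails in all bases.

### 4.2. The Gaussian kernel

For $k(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$, the functions $\psi_j(x)=e^{-x^2/2}x^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$ [13]. The coordinates of $k(x,\cdot)$ are the numbers $\psi_j(x)$, which are absolutely summable. For distinct points, the first $n$ rows of $\Psi$ form a rescaled Vandermonde matrix, so $K$ is invertible.

Take $x_1=0$, $x_2=1/4$, $\lambda=1$ and $l=2$. Then

$$
V_{\mathcal H}\le f(\Psi,\Theta_1)\le\frac1{32}+\sum_{j\ge1}4^{-j}+\sqrt2<1.8,
$$

whereas $\mathbb P\{V_r=2\}\to1$ by Theorem 2.

Now take any $n$ distinct points and either value of $l$. The bound $V_{\mathcal H}\le f(\Psi,0)<\infty$ does not involve $\lambda$, so $(V_0-V_{\mathcal H})/(\lambda n)\to1$ as $\lambda\to\infty$. Given $\kappa<1/4$, choose $\lambda$ and then $r$ large. By Corollary 1(b), any constants valid for all $\tau$ must satisfy $\varepsilon(4/\sqrt r)>\kappa\lambda n$. This proves the sharpness claim of Remark 2.

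These examples also locate the step of [1] that cannot be made uniform. Its proof ends by passing from Euclidean to $\ell_1$ losses through equivalence of norms. Equivalence compares two norms of one vector, but two vectors of nearly equal Euclidean length can have very different $\ell_1$ norms.

## 5. Conclusion

The printed MoSSaRT guarantee follows by comparing both programs with the identity matrix. The resulting condition on the constants is sharp, over all instances, up to a factor of four. Constants uniform in the feature dimension and the accuracy exist exactly when the RKHS program has an optimal solution with zero residual. Convergence on every dataset is recovered with a Euclidean loss, or by dividing the $\ell_1$ loss by $\sqrt r$ and comparing it with its expectation. These results concern optimal values only and do not bear on the experiments in [1].
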